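\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of the memory capacity of\\ simplicial Hopfield networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simplicial Hopfield network is an associative memory in which sets of neurons, as well as pairs, carry Hebbian weights. How many random patterns can it recall when every set of two to $D+1$ of its $N$ neurons is connected? Using a Gaussian approximation, Burns and Fukai arrived at $(\sum_{d=1}^D N^d)/(c\ln N)$ patterns, with $c=2$ if small errors are allowed and $c=4$ if they are not. We give a short, rigorous proof of their capacity theorem, with one necessary correction. The proof compares the noise, coefficient by coefficient, with a product of simple random walks. This gives one tail bound, from which fixed points, attraction and capacity follow by union bounds. The value $c=2$ does give recall with a vanishing fraction of errors. For error-free storage of all patterns, $4$ must be replaced by $2(D+1)!$, and we prove that no smaller constant works.
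\end{abstract}

\section{Introduction}

A Hopfield network \citep{Hopfield} writes $P$ binary patterns into the connections between $N$ neurons, and recalls them by aligning each neuron with its input. Near a stored pattern, this input consists of a signal from that pattern and noise from all the others. In the pairwise network the noise is a sum of independent signs, so its tails are easy to estimate. A prescribed random pattern is stable up to $N/(2\ln N)$ patterns, and all patterns are stable up to $N/(4\ln N)$ \citep{McEliece}. \citet{Bovier} proved a matching upper bound on perfect retrieval, and \citet{KP} proved that arbitrarily placed errors are corrected.

Setwise connections increase the capacity, but they make the noise a polynomial in the random signs. \citet{Newman} showed that connections between $D+1$ neurons store on the order of $N^D$ patterns with small errors. Higher-order Hebbian networks were studied further by \citet{VB} and \citet{Burshtein}. For polynomial networks of the kind proposed by \citet{KH}, exact storage at loads of order $N^D/\ln N$ was proved by \citet{Demircigil} and extended by \citet{Gayrard}. \citet{BF} introduced \textit{simplicial Hopfield networks}, which mix connections of several degrees. Their main theoretical result, the lemma on fully-connected mixed networks, concerns fixed points, attraction and capacity. Its derivation treats the noise as Gaussian far into the tail, where the central limit theorem does not apply.

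This paper makes two contributions:
\begin{itemize}
\item \textit{We give a short, rigorous proof of the capacity theorem.} A product of random signs has mean $0$ or $1$. We may therefore bound all moments of the noise by making its coefficients positive and adding terms until it factorises. This one step handles mixed degrees, corrupted inputs and many neurons at once.
\item \textit{We determine the constant for error-free storage.} The value stated by \citet{BF} is correct for pairwise networks and false in higher dimensions. We prove the theorem with the best possible value.
\end{itemize}

\section{Simplicial Hopfield networks}

\subsection{Simplicial complexes}

The \textit{$D$--skeleton} on $[N]=\{1,\dots,N\}$ consists of all subsets with at most $D+1$ elements. Only those with at least two elements carry a weight, so below a \textit{simplex} $\sigma$ always has $2\le|\sigma|\le D+1$. Throughout, $D\ge1$ is fixed and $N\to\infty$. The number of simplices containing a given neuron is
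\begin{equation}\label{eq:M}
M=\sum_{d=1}^D\binom{N-1}{d}=\frac{N^D}{D!}+O(N^{D-1}).
\end{equation}
For $x\in\{\pm1\}^N$ and $\rho\subseteq[N]$, we write $x_\rho=\prod_{j\in\rho}x_j$.

\subsection{Model}

We use the traditional binary model of \citet[Equations 1 and 2]{BF}. The patterns $\xi^1,\dots,\xi^P$ are independent and uniform on $\{\pm1\}^N$. The weights and local fields are
\begin{equation}\label{eq:model}
w(\sigma)=\frac1N\sum_{\mu=1}^P\xi^\mu_\sigma,
\qquad\qquad
h_i(S)=\sum_{\sigma\ni i}w(\sigma)\,S_{\sigma\setminus i}.
\end{equation}
An \textit{update} of the state $S\in\{\pm1\}^N$ simultaneously sets each $S_i$ to $+1$ if $h_i(S)\ge0$ and to $-1$ otherwise. Distances are Hamming distances. An event holds \textit{with high probability} if its probability tends to $1$.

\subsection{Theoretical memory capacity}\label{subsec:theory}

\paragraph*{Mixed networks.} For a constant $c>0$, let
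\[
P_c=\frac{\sum_{d=1}^DN^d}{c\ln N}.
\]
\citet{BF} make three assertions. For fixed $P$, the patterns are fixed points and attract the states within a fixed distance $\delta$. Up to $P_2$ patterns can be stored with small retrieval errors. Up to $P_4$ patterns can be stored without errors. The next theorem contains the first two assertions and the correct form of the third (see Appendix \ref{app:proofs} for the proof).

\begin{theorem}[Capacity of fully-connected mixed networks]\label{thm:main}
Fix $c>0$ and let $1\le P\le P_c$. Each of the following holds with high probability.
\begin{enumerate}
\item[(i)] \emph{No errors.} If $\delta\ge0$ is a fixed integer and $c\ge2(D+1+\delta)\,D!$, then one update sends every state within distance $\delta$ of any pattern to that pattern. In particular, this holds for every fixed $P$ and $\delta$, and all patterns are fixed points when $c=2(D+1)!$.
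\item[(ii)] \emph{Small errors.} Whatever the value of $c$, fix $\gamma\in(0,1)$ with $\gamma>1-c/(4\,D!)$. Every trajectory which starts within distance $N^\gamma$ of any pattern stays within that distance of it forever.
\item[(iii)] \emph{One prescribed pattern.} If $c\ge2\,D!$, then $\xi^1$ is a fixed point.
\end{enumerate}
\end{theorem}

\paragraph*{Sharpness.} We cannot prove the third assertion with its printed constant, because that statement is false. The following converse shows this (see Appendix \ref{app:sharp}). It plays no part in the proof of the theorem.

\begin{proposition}[The constants for exact storage are optimal]\label{prop:sharp}
Let $P=\lfloor P_c\rfloor$. If $c<2(D+1)!$, then with high probability some pattern is not a fixed point. If $c<2\,D!$, then with high probability $\xi^1$ is not a fixed point.
\end{proposition}

The phrase `retrieval error' has several meanings in the literature. Table \ref{tab:status} settles both printed constants under each of three usual ones.

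\begin{table}[h]
\centering
\caption{When each requirement is met with high probability at $P=\lfloor P_c\rfloor$.}\label{tab:status}
\smallskip
\begin{tabular}{llll}
\toprule
Requirement & Met exactly when & $c=2$ & $c=4$\\
\midrule
All patterns recalled with $o(N)$ wrong spins & $c>0$ & every $D$ & every $D$\\
A prescribed pattern is a fixed point & $c\ge2\,D!$ & $D=1$ & $D\le2$\\
All patterns are fixed points & $c\ge2(D+1)!$ & no $D$ & $D=1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The factor $D!$ arises because a neuron has about $N^D/D!$ connections. The factor $D+1$ arises because about $N^{D+1}/\ln N$ spins must all be correct. The derivation in \citet{BF} also rescales each dimension separately, unlike their definition (\ref{eq:model}), which we follow. By the Cauchy--Schwarz inequality, no rescaling improves on the signal-to-noise ratio $\sqrt{M/(P-1)}$ of (\ref{eq:model}).
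\end{remark}

\section{Discussion}

\paragraph*{Comparison with earlier proofs.} We know of no earlier rigorous proof for the mixed network. The closest arguments treat a single degree and, like ours, estimate the exponential moment of the noise from one pattern. \citet[Theorem 1.2 of the arXiv version]{Demircigil} allow repeated indices, so that this noise is, up to sign, a power of one overlap. They split the range of the overlap at a power of $\ln N$, estimate the two parts separately, and obtain stability of one prescribed pattern. \citet[Section 3]{BN} work with distinct indices, as we do. Our use of a third-order Taylor remainder, with surplus powers bounded trivially, is the same as theirs. To control the remainder, they express their polynomial as a function of the overlap and estimate it by a contour integral and the saddle point method.

Our comparison of coefficients replaces both the splitting and the contour integral. It loses constant factors, but only in the remainder, so the capacity constants stay exact. It also does not require the noise to be a function of one overlap. This is why corrupted states and sets of neurons need no further estimate.

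\paragraph*{Borrowed ideas.} The positivity behind the comparison is classical. It underlies the usual proof of Khinchin's inequality for even moments, and Griffiths' first inequality for ferromagnets. Union bounds over sets of wrong neurons go back to \citet{Newman} and \citet{KP}. The change of measure in part (iii) is Cram\'er's. The converse uses Talagrand's truncated second moment method, as presented in \citet[Section 2]{BN}. We claim no priority for factorial constants at a single degree: analogous factors appear in \citet{Demircigil} and \citet[Theorem 1.6]{Gayrard}, and we have not been able to compare our constants with those of \citet{VB} or \citet{Burshtein}.

\paragraph*{Further analytic studies.} Our estimates require $D$ to be fixed. We have not optimised the radius $N^\gamma$ or the dependence on $\delta$ for $\delta\ge1$. Nor do we treat the diluted networks which \citet{BF} simulate.

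\subsubsection*{Reproducibility Statement}
All proofs are in the appendix, and they rely on two textbook results. The first is the inequality of \citet{Hoeffding}: a sum of $n$ independent uniform signs exceeds $x\sqrt n$ in absolute value with probability at most $2e^{-x^2/2}$. The second is the continuity theorem of \citet{Curtiss}: if $\E e^{xX_N}\to e^{x^2/2}$ for every real $x$, then $X_N$ converges in law to a standard Gaussian. Parts (i) and (ii) of Theorem \ref{thm:main} use only the first.

\appendix
\section{Appendix}

\subsection{A small worked example}

Take $N=3$ and $D=2$. Up to scale, a random pattern $\eta$ contributes the noise $\pm\eta_1\eta_2\pm\eta_1\eta_3\pm\eta_1\eta_2\eta_3$ to neuron $1$, with signs set by the current state. Compare this with
\[
\eta_1(1+\eta_1+\eta_2+\eta_3)^2
=2(\eta_1\eta_2+\eta_1\eta_3+\eta_1\eta_2\eta_3)+2+4\eta_1+2\eta_2+2\eta_3 .
\]
Every monomial of the noise appears with coefficient at least $1$, and no coefficient is negative. So each moment of this product bounds the corresponding moment of the noise, whatever the signs.

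\subsection{Proofs}\label{app:proofs}

\begin{lemma}[Noise from one pattern]\label{lem:noise}
Fix $A>0$ and $\gamma\in(0,1)$. Let $\eta$ be uniform on $\{\pm1\}^N$, and let $B$ be a set of $r$ neurons, $1\le r\le N^\gamma$. Let $Y=\sum_\sigma y_\sigma\eta_\sigma$, where $\sigma$ runs over the simplices meeting $B$ and $|y_\sigma|\le\tau:=AN^{-D}\ln N$. Then, uniformly in $B$ and $y$,
\[
\ln\E e^Y=\frac12\sum_\sigma y_\sigma^2+o(rN^{-D}).
\]
\end{lemma}

\begin{proof}
Compare $Y$ with
\[
W=\tau\Big(\sum_{i\in B}\eta_i\Big)\Big(1+\sum_{j=1}^N\eta_j\Big)^D .
\]
When expanded, $W$ has nonnegative coefficients, and each monomial of $Y$ appears with coefficient at least $\tau$. Every product of the $\eta_j$ has mean $0$ or $1$, so $|\E Y^k|\le\E W^k$ for all $k$. Since $\E Y=0$ and $\E Y^2=\sum y_\sigma^2$,
\begin{equation}\label{eq:compare}
\Big|\E e^Y-1-\frac12\sum_\sigma y_\sigma^2\Big|\le\sum_{k\ge3}\frac{\E W^k}{k!}\le\E\big[|W|^3e^{|W|}\big].
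\end{equation}
Write $W=\lambda uv^D$, where
\[
u=r^{-1/2}\sum_{i\in B}\eta_i,\qquad v=N^{-1/2}\Big(1+\sum_j\eta_j\Big),\qquad\lambda=A\sqrt{r/N^D}\,\ln N .
\]
As $|v|\le2\sqrt N$, we have $|W|\le2^{D-1}A\sqrt{r/N}\,(\ln N)\,|uv|=o(1)(u^2+v^2)$. Hence
\[
|W|^3e^{|W|}\le O(\lambda^3)\,e^{(u^2+v^2)/8}\le O(\lambda^3)\big(e^{u^2/4}+e^{v^2/4}\big).
\]
The last two exponentials have bounded means by Hoeffding's inequality, so (\ref{eq:compare}) is $O(\lambda^3)$. Now take logarithms, using $\sum y_\sigma^2\le rM\tau^2=O(\lambda^2)$, $\lambda\to0$ and $\lambda^3=o(rN^{-D})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In parts (i) and (iii), take $\gamma=1/2$. Put
\[
a=\frac{c}{2\,D!},\qquad L=2a\ln N,\qquad t=\frac1{P_c}=\big(c+O(1/N)\big)N^{-D}\ln N .
\]

\textit{The tail bound.} Fix an index $\mu$, a set $\Delta$ of at most $N^\gamma$ neurons, and a set $B$ of $r$ neurons, $1\le r\le N^\gamma$. Let $S$ be $\xi^\mu$ with the spins in $\Delta$ reversed. If the update of $S$ disagrees with $\xi^\mu$ on all of $B$, then $T\le0$, where
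\[
T=tN\sum_{i\in B}\xi_i^\mu h_i(S)=t\sum_{\nu=1}^P\sum_\sigma b_\sigma\,\xi^\mu_\sigma\xi^\nu_\sigma,
\qquad
b_\sigma=\sum_{i\in\sigma\cap B}(-1)^{|(\sigma\setminus i)\cap\Delta|}.
\]
We always have $|b_\sigma|\le D+1$. A simplex meeting $B$ has $b_\sigma=1$ unless it contains a neuron of $B$ together with a second neuron of $B\cup\Delta$, and there are $O(rN^{D-1+\gamma})$ such exceptions. So $\sum b_\sigma$ and $\sum b_\sigma^2$ are both $rM+O(rN^{D-1+\gamma})$. By (\ref{eq:M}),
\[
t\sum_\sigma b_\sigma=rL+o(r),\qquad t\sum_\sigma b_\sigma^2=rL+o(r).
\]
The term $\nu=\mu$ of $T$ is the signal $t\sum b_\sigma$. The entrywise products $\xi^\mu\xi^\nu$ with $\nu\ne\mu$ are independent and uniform, and there are $O(N^D)$ of them. Apply Lemma \ref{lem:noise} to each, with $y_\sigma=-stb_\sigma$. Uniformly in $\mu$, $\Delta$, $B$ and $0\le s\le2$, we obtain
\begin{equation}\label{eq:mgf}
\ln\E e^{-sT}=rL\Big(\frac{\theta s^2}2-s\Big)+o(r),\qquad\theta=(P-1)t\le1 .
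\end{equation}
Markov's inequality at $s=1$ now gives, for large $N$,
\begin{equation}\label{eq:tail}
\Pr(T\le0)\le\E e^{-T}\le(2N^{-a})^r .
\end{equation}

\textit{Part (i).} Here $a\ge D+1+\delta$. Take $r=1$ and sum (\ref{eq:tail}) over the $P$ patterns, the $O(N^\delta)$ sets $\Delta$ of size at most $\delta$, and the $N$ neurons. The probability of any error is
\[
O\big(PN^{\delta+1-a}\big)=O(1/\ln N).
\]
A fixed $P$ is covered because $P_c\to\infty$ for every $c$.

\textit{Part (ii).} Here $a>2-2\gamma$. Take $r=\lfloor N^\gamma\rfloor$. There are at most $(eN/r)^r$ choices for each of $\Delta$ and $B$. So the probability that some state within distance $r$ of some pattern is sent to distance $r$ or more from that pattern is at most
\[
P\big(2e^2N^{2-a}/r^2\big)^r .
\]
The base tends to $0$, so this is eventually at most $P2^{-r}$, which tends to $0$. Outside this event, the update maps the ball of radius $N^\gamma$ about each pattern into itself.

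\textit{Part (iii).} Take $\mu=1$, $r=1$ and $\Delta=\emptyset$. It suffices to show $\Pr(T\le0)=o(1/N)$. For $a>1$ this follows from (\ref{eq:tail}), so only the endpoint $a=1$ remains. For those $N$ with $\theta<1/2$, (\ref{eq:mgf}) gives $\E e^{-T}=O(N^{-3/2})$. We may therefore assume $\theta\ge1/2$.

For fixed $s\in(0,2)$, let $Q_s$ be the probability measure with density $e^{-sT}/\E e^{-sT}$. Evaluating (\ref{eq:mgf}) at $s-x/\sqrt{\theta L}$ and at $s$ shows that, for every real $x$,
\begin{equation}\label{eq:clt}
\E_{Q_s}e^{xX}\to e^{x^2/2},\qquad\text{where}\quad X=\frac{T-(1-\theta s)L}{\sqrt{\theta L}} .
\end{equation}
Thus the distribution function of $X$ under $Q_s$ converges to the standard Gaussian one, uniformly because the limit is continuous. As $\theta L\to\infty$, it follows that $Q_1(-z\le T\le0)\to0$ for every fixed $z>0$. Therefore
\[
\Pr(T\le0)=\E e^{-T}\cdot\E_{Q_1}\big[e^T\ind_{\{T\le0\}}\big]\le\frac2N\big(e^{-z}+o(1)\big).
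\]
Since $z$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Sharpness of the constants}\label{app:sharp}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Keep the notation above, with $\gamma=1/2$. For $\alpha=(\mu,i)$, let
\[
T_\alpha=t\sum_{\kappa=1}^P\sum_{\sigma\ni i}\xi^\mu_\sigma\xi^\kappa_\sigma ,
\]
which is $T$ with $B=\{i\}$ and $\Delta=\emptyset$. If $T_\alpha<0$, then $\xi^\mu$ is not a fixed point. For the first claim, $a<D+1$ and we take $I=[P]\times[N]$. For the second, $a<1$ and we take $I=\{1\}\times[N]$. In either case, fix $\varepsilon\in(0,1)$ with $N^{a(1+8\varepsilon)}=o(|I|)$, and put $s=1+\varepsilon$. Since $P=\lfloor P_c\rfloor$, we have $\theta=1-O(t)$, and (\ref{eq:mgf}) reads
\[
\ln\E e^{-sT_\alpha}=\psi+o(1),\qquad\psi=L(s^2/2-s)\ge-L/2 .
\]

\textit{Pairs.} We claim that, uniformly over distinct $\alpha=(\mu,i)$ and $\beta=(\nu,j)$,
\begin{equation}\label{eq:pair}
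\ln\E e^{-s(T_\alpha+T_\beta)}=2\psi+o(1).
\end{equation}
Condition on $\xi^\mu$ and $\xi^\nu$. Let $\zeta$ be their entrywise product, and let $g=\sum_{\sigma\supseteq\{i,j\}}\zeta_\sigma$, so $|g|\le M$. Lemma \ref{lem:noise} applies to each of the $1/t+O(1)$ other patterns, with $B=\{i,j\}$ and
\[
y_\sigma=-st\big(\ind_{\{i\in\sigma\}}\xi^\mu_\sigma+\ind_{\{j\in\sigma\}}\xi^\nu_\sigma\big),
\qquad\frac12\sum_\sigma y_\sigma^2=s^2t^2(M+g).
\]
Adding the terms $\kappa\in\{\mu,\nu\}$, and using $tM=L+o(1)$ and $t^2M=o(1)$, we find that the conditional mean of $e^{-s(T_\alpha+T_\beta)}$ is $e^{2\psi+R+o(1)}$, uniformly in $\xi^\mu$ and $\xi^\nu$, where
\[
R=s^2tg-\ind_{\{\mu\ne\nu\}}\,st\Big(\sum_{\sigma\ni i}\zeta_\sigma+\sum_{\sigma\ni j}\zeta_\sigma\Big).
\]
If $\mu=\nu$, then $i\ne j$ and $R=O(tN^{D-1})=o(1)$. If $\mu\ne\nu$, then $\zeta$ is uniform and Lemma \ref{lem:noise} applies to $R$, giving $\ln\E e^R=O(t^2M)+o(1)=o(1)$. This proves (\ref{eq:pair}).

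\textit{Second moment.} Define
\[
Z_\alpha=\frac{e^{-sT_\alpha}}{\E e^{-sT_\alpha}}\,\ind_{\{-2\varepsilon L\le T_\alpha<0\}},\qquad Z=\sum_{\alpha\in I}Z_\alpha .
\]
The derivation of (\ref{eq:clt}) holds for every $a>0$. It shows that $(T_\alpha+\varepsilon L)/\sqrt L$ is asymptotically standard Gaussian under $Q_s$. Hence $\E Z_\alpha=Q_s(-2\varepsilon L\le T_\alpha<0)$, which does not depend on $\alpha$, tends to $1$. By (\ref{eq:pair}), $\E Z_\alpha Z_\beta\le1+o(1)$ for $\alpha\ne\beta$. Finally,
\[
\E Z_\alpha^2\le\max Z_\alpha\le e^{4\varepsilon L+L/2+o(1)}=O\big(N^{a(1+8\varepsilon)}\big)=o(|I|).
\]
Thus $\E Z=(1-o(1))|I|$ and $\E Z^2\le(1+o(1))|I|^2$. By the Cauchy--Schwarz inequality, $\Pr(Z>0)\ge(\E Z)^2/\E Z^2\to1$. So with high probability $T_\alpha<0$ for some $\alpha\in I$.
\end{proof}

\end{document}
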